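# A Short Proof for Convex Quadratic Cuts in Mixed 0–1 Programs, with a Corrected Polynomial Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stubbs and Mehrotra showed that a point outside a lift-and-project relaxation of a mixed 0–1 convex program is cut away by a valid convex quadratic inequality, read off from a projection problem. We prove this theorem in a few lines: validity and convexity are two instances of one nearest-point inequality. The convexity claim in their extension to polynomial cuts is false as printed, as a two-variable example shows. After the constraint on their slack variables is replaced, with the objective and the formula for the cut unchanged, the same short proof gives polynomial cuts that are convex on the nonnegative orthant.

**AMS Subject Classification:** 90C11, 90C22, 90C25

**Key words:** Mixed integer convex programming, Nonlinear cuts, Lift-and-project, Semidefinite programming

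## 1. Introduction

A mixed 0–1 convex program (MICP) has the form

$$
\left.\begin{array}{lll}
\text{minimize} & c\bullet x\\
\text{subject to} & g_i(x)\le 0, & i=1,\dots,m,\\
& x_j\in\{0,1\}, & j=1,\dots,p,\\
& 0\le x_j\le L, & j=p+1,\dots,n,
\end{array}\right\}\tag{1}
$$

where $1\le p\le n$ and the $g_i$ are convex. Let $F$ be its feasible set and $C$ that of its continuous relaxation.

Sherali and Adams [9], Lovász and Schrijver [5], and Balas et al. [2] strengthened relaxations of 0–1 programs by introducing variables for products of the $x_j$. Stubbs and Mehrotra carried this approach over to (1) in [10], and used it in [11] to generate nonlinear cuts. They lift the point to be separated, project it onto a lifted relaxation enlarged by semidefinite slack variables, and take the coefficients of the cut from the residual. Their main result asserts that this particular inequality is valid, convex and violated by the point. It is stated for quadratic cuts in [11, Theorem 3.2] and for polynomial cuts in [11, Theorem 6.2].

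Convexity accounts for most of the work in [11]. The residual matrices are diagonalized, and a positive eigenvalue is used to construct a better solution. For polynomial cuts, special weights are then chosen in order to compute a Hessian.

The purpose of this paper is to remove all of these steps. A cut is an affine function of the vector of monomials. Its second derivatives are therefore obtained by applying the linear part of that function to the second derivatives of this vector. If the latter are admissible slacks, the inequality that proves validity also proves convexity. This observation gives the following results.

- Theorem 3.2 of [11] is proved as stated (Theorem 3.1).
- Theorem 6.2 of [11] cannot be proved as printed, because its cut need not be convex (Proposition 4.3). We prove its other two assertions as they stand. We prove all three after changing only the cone of slacks (Theorem 4.1 and Corollary 4.2). Here the point lies outside the projection of the lifted relaxation, and convexity is on $\mathbb R^n_+$, as in [11, Proposition 4.1].

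The tools are classical. That a linear function bounded below on a set is nonnegative on its recession directions is standard convex analysis [7]; for projection onto a cone it is part of Moreau's theorem [6]. Our validity and violation steps are essentially those of [11]. Our cone of slacks is the polar of the Hessian condition that [11, Proposition 4.1] uses for linear problems. The closest other work is that of Fujie and Kojima [3] and Kojima and Tunçel [4], who relate semidefinite relaxations to convex quadratic inequalities by duality, and of Saxena et al. [8], who project such relaxations by solving semidefinite programs. Ahmadi and Parrilo [1] obtain a separating functional by projecting onto a cone of sums of squares. We know of no other proof of the theorems of [11], and we use no lemma of [10] or [11].

Section 2 defines the relaxations. Sections 3 and 4 treat quadratic and polynomial cuts, and Section 5 allows an arbitrary norm in the objective.

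### 1.1. NOTATION

Vectors are columns, $e_j$ is the $j$th unit vector, and $\mathbf 1$ is the vector of ones. For arrays of the same shape, $A\circ B$ is the entrywise product and $A\bullet B$ is the sum of its entries. We write $A\succeq0$ when $A$ is symmetric positive semidefinite. Unlike [11], we use $\otimes$ for the tensor product. The average of a tensor $T$ over all permutations of its indices is $\operatorname{Sym}T$. The second derivative in direction $u$ is $\partial_u^2$.

Fix $d\ge1$. Let $\mathcal S$ be the space of tuples $A=(A^1,\dots,A^{d+1})$, where $A^k$ is a symmetric tensor of order $k$ on $\mathbb R^n$. The monomials of $x$ form the tuple

$$X(x)=(x,\;xx^T,\;x^{\otimes3},\dots,x^{\otimes(d+1)})\in\mathcal S.\tag{2}$$

## 2. Relaxations of MICP

### 2.1. BACKGROUND

We recall the relaxations of [11, (5) and (32)]. The proofs of our theorems use only the two properties in Lemma 2.1.

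For a convex set $S$, let $\widetilde S=\{(\lambda z,\lambda)\mid z\in S,\ \lambda\ge0\}$, a convex cone. (In [11] the bound $\lambda\le1$ is included. It is redundant below when $L\le1$, and otherwise must be omitted for continuous variables, since it would force $x_j\le1$.)

Start from $\psi^0=V^1=x$ and $M^0(C)=C$. At level $l\ge1$, introduce vectors $v^l_1,\dots,v^l_n$, where $v^l_j$ stands for $x_j\psi^{l-1}$, and put $\psi^l=(\psi^{l-1},v^l_1,\dots,v^l_n)$. Define a tensor $V^{l+1}$ as follows: its slice with last index $j$ is the part of $v^l_j$ in the positions that $V^l$ occupies in $\psi^{l-1}$. The set $M^l(C)$ consists of all $\psi^l$ such that

$$
\left.\begin{array}{ll}
(v^l_j,\,x_j)\in\widetilde{M^{l-1}(C)}, & j=1,\dots,n,\\
(\psi^{l-1}-v^l_j,\,1-x_j)\in\widetilde{M^{l-1}(C)},\quad (v^l_j)_j=x_j, & j=1,\dots,p,\\
V^{l+1}\text{ is symmetric},\\
V^2\succeq xx^T & \text{if } l=1.
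\end{array}\right\}\tag{3}
$$

Adding the two inclusions for $j=1$ gives $\psi^{l-1}\in M^{l-1}(C)$, so the constraints of earlier levels also hold. Define the projections

$$P^d=\{(V^1,\dots,V^{d+1})\mid\psi^d\in M^d(C)\}\subseteq\mathcal S,\qquad N^d(C)=\{V^1\mid V\in P^d\}.$$

For $d=1$ these sets are written $M(C)$ and $N(C)$.

LEMMA 2.1. *The set $P^d$ is convex and contains $X(x)$ for every $x\in F$.*

*Proof.* We use induction on $l$. Each inclusion in (3) defines an affine preimage of a convex set, and $V^2\succeq xx^T$ says that $(u\bullet x)^2\le u^TV^2u$ for all $u$. Hence $M^l(C)$ is convex.

For $x\in F$, take $v^l_j=x_j\psi^{l-1}$. The pairs in (3) are then nonnegative multiples of $(\psi^{l-1},1)$. Also $(v^l_j)_j=x_j^2=x_j$ for $j\le p$, and $V^{l+1}=x^{\otimes(l+1)}$. So (3) holds. □

*Remark.* In [11], $N^d(C)$ first denotes the $d$-fold iterate of $N$, and is later identified, without proof, with the projection used here. For $d=1$ the definitions coincide. To use the iterate for $d\ge2$, add to (3) the equations $(v^l_j)_i=V^2_{ij}$ for $i,j\le n$, both sides of which stand for $x_ix_j$. None of our proofs changes. Keeping the first $n$ coordinates of the vectors in (3) then gives $(x,V^2)\in M(N^{l-1}(C))$. By induction the projection lies inside the iterate, so our theorems apply to every point outside the iterate.

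### 2.2. NEAREST POINTS

Let $D$ be a convex set in an inner product space, and let $W^*$ be a point of $D$ nearest to $\bar X$. Then

$$\langle W^*-\bar X,\;W-W^*\rangle\ge0\qquad\text{for all }W\in D.\tag{4}$$

Indeed, the left side is the derivative at $t=0$ of $\frac12\|W^*+t(W-W^*)-\bar X\|^2$, and $t=0$ minimizes this function on $[0,1]$.

## 3. Convex quadratic cuts for MICP

The projection problem [11, (9)] for a point $\bar x$ is

$$
\left.\begin{array}{ll}
\text{minimize} & \frac12\|x-\bar x\|^2+\frac12\|V-\Upsilon-\bar x\bar x^T\|_F^2\\
\text{subject to} & (x,V)\in M(C),\quad \Upsilon\succeq0.
\end{array}\right\}\tag{5}
$$

THEOREM 3.1 ([11, Theorem 3.2]). *Suppose that $\bar x\notin N(C)$ and that $(x^*,V^*,\Upsilon^*)$ solves (5). Put $\xi^*=x^*-\bar x$ and $E^*=V^*-\Upsilon^*-\bar x\bar x^T$. Then the inequality*

$$f(x)\equiv\xi^*\bullet(x-x^*)+E^*\bullet(xx^T-V^*+\Upsilon^*)\ge0\tag{6}$$

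*holds on $\operatorname{conv}F$ and fails at $\bar x$, and $f$ is concave on $\mathbb R^n$.*

*Proof.* The point $W^*=(x^*,V^*-\Upsilon^*)$ is nearest to $\bar X=(\bar x,\bar x\bar x^T)$ in the convex set

$$D=\{(x,V-\Upsilon)\mid (x,V)\in M(C),\ \Upsilon\succeq0\},$$

and $W^*-\bar X=(\xi^*,E^*)$.

Taking $W=W^*-(0,uu^T)$ in (4) gives $u^TE^*u\le0$ for every $u$, so $f$ is concave. Taking $W=(x,xx^T)$ with $x\in F$ gives $f\ge0$ on $F$, hence on $\operatorname{conv}F$. Finally, $f(\bar x)=-\|\xi^*\|^2-\|E^*\|_F^2<0$, because $x^*\in N(C)$ and $\bar x\notin N(C)$. □

## 4. Convex polynomial cuts for MICP

### 4.1. THE PROJECTION PROBLEM

The slack $(0,uu^T)$ used above is $\frac12\partial_u^2X(x)$. For general $d$ we therefore choose a cone of slacks containing these derivatives.

Let $K$ be the set of $\Upsilon\in\mathcal S$ with $\Upsilon^1=0$ and $\Upsilon^k=\operatorname{Sym}T^k$ for $k=2,\dots,d+1$, where every matrix obtained from $T^k$ by fixing its last $k-2$ indices is positive semidefinite. This is a convex cone. By the product rule,

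$$\partial_u^2\,x^{\otimes k}=k(k-1)\operatorname{Sym}\bigl(u\otimes u\otimes x^{\otimes(k-2)}\bigr).$$

Fixing the last $k-2$ indices of the tensor in parentheses gives $x_{j_3}\cdots x_{j_k}uu^T$. Hence

$$\partial_u^2X(x)\in K\qquad\text{for all }x\in\mathbb R^n_+,\ u\in\mathbb R^n.\tag{7}$$

Give $\mathcal S$ any inner product, and consider the problem

$$
\left.\begin{array}{ll}
\text{minimize} & \frac12\|V-\Upsilon-X(\bar x)\|^2\\
\text{subject to} & V\in P^d,\quad \Upsilon\in K.
\end{array}\right\}\tag{8}
$$

For $d=1$ and the standard inner product, this is (5).

THEOREM 4.1. *Suppose that $\bar x\notin N^d(C)$ and that $(V^*,\Upsilon^*)$ solves (8). Put $W^*=V^*-\Upsilon^*$ and $G=W^*-X(\bar x)$. Then the polynomial*

$$f(x)=\langle G,\;X(x)-W^*\rangle,\tag{9}$$

*of degree at most $d+1$, is concave on $\mathbb R^n_+$, nonnegative on $\operatorname{conv}F$, and negative at $\bar x$.*

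*Proof.* The point $W^*$ is nearest to $X(\bar x)$ in the convex set $D=P^d-K$.

For $x\in\mathbb R^n_+$, the point $W=W^*-\partial_u^2X(x)$ lies in $D$ by (7). So (4) gives $\partial_u^2f(x)=\langle G,\partial_u^2X(x)\rangle\le0$, and $f$ is concave on $\mathbb R^n_+$.

For $x\in F$, the point $W=X(x)$ lies in $D$. So (4) gives $f\ge0$ on $F$, hence on $\operatorname{conv}F\subseteq\mathbb R^n_+$.

Finally, $f(\bar x)=-\|G\|^2<0$, because the first component of $W^*$ lies in $N^d(C)$ and $\bar x$ does not. □

The restriction to the orthant is needed to allow cuts of odd degree above one, since such a polynomial is never concave on $\mathbb R^n$. If concavity on $\mathbb R^n$ is wanted, the same proof gives it with $K$ replaced by the closed convex cone generated by all $\partial_u^2X(x)$, $x,u\in\mathbb R^n$.

*Remark.* As in [11], the theorems start from an optimal solution. One exists whenever $C$ is closed and $P^d\neq\emptyset$. In that case $P^d$ is compact by induction from (3), so it suffices to show that $K$ is closed. The vectors $a_i=\mathbf 1+e_i$ form a basis and have positive entries. Hence all matrix slices of $B=\sum_i a_i^{\otimes k}$ are positive definite. It follows that $B\bullet\operatorname{Sym}T^k=B\bullet T^k\ge\varepsilon\|T^k\|$ for some $\varepsilon>0$ and all $T^k$ allowed in the definition of $K$. A convergent sequence in $K$ thus has bounded representatives $T^k$, and its limit lies in $K$.

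### 4.2. THE WEIGHTED CUT OF STUBBS AND MEHROTRA

Let $\alpha$ range over the vectors in $\mathbb Z^n_+$ with $|\alpha|\le d-1$. For $A\in\mathcal S$, let $A_\alpha$ be the matrix whose $st$ entry is the entry of $A$ corresponding to the monomial $x^\alpha x_sx_t$. The weights of [11, Theorem 6.2] are

$$(R_\alpha)_{st}=\frac{\alpha!}{(\alpha+e_s+e_t)!}.$$

They are positive, so

$$\langle A,B\rangle=A^1\bullet B^1+\sum_\alpha(R_\alpha\circ A_\alpha)\bullet(R_\alpha\circ B_\alpha)\tag{10}$$

is an inner product. With this choice, the objective of (8) is that of [11, (33)]. Let $x^*$ be the first component of $V^*$, and put $\xi^*=x^*-\bar x$ and $Z^*_\alpha=R_\alpha\circ R_\alpha\circ G_\alpha$. Then $f(x)\ge0$ reads

$$\xi^*\bullet x+\sum_\alpha Z^*_\alpha\bullet X(x)_\alpha\;\ge\;\xi^*\bullet x^*+\sum_\alpha Z^*_\alpha\bullet(V^*_\alpha-\Upsilon^*_\alpha),\tag{11}$$

which is the cut [11, (35)]. The one difference is that [11] takes its slacks from

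$$K'=\{\Upsilon\in\mathcal S\mid\Upsilon^1=0,\ R_\alpha\circ\Upsilon_\alpha\succeq0\text{ for all }\alpha\}.$$

COROLLARY 4.2. *Let $\bar x\notin N^d(C)$, and form (11) from an optimal solution of (8) with the inner product (10) and either cone $K$ or $K'$. Then (11) holds on $F$ and fails at $\bar x$. If the cone is $K$, it is also a convex inequality on $\mathbb R^n_+$.*

*Proof.* For $K$ this is Theorem 4.1. The proofs that $f\ge0$ on $F$ and $f(\bar x)<0$ use only that the cone is convex, contains $0$, and has zero first component. They therefore apply to $K'$ as well. □

Using $K$ requires no additional semidefinite blocks. Each $T^k$ can be averaged over permutations of its last $k-2$ indices, which leaves one $n\times n$ block for each $\alpha$, as in $K'$.

### 4.3. THE NEED FOR A CORRECTION: AN EXAMPLE

This subsection is not used in the proofs above. Let $n=p=2$ and

$$C=\{x\in[0,1]^2\mid 2x_1+x_2\le2,\ x_1+2x_2\le2\},\qquad \bar x=(\tfrac23,\tfrac23).$$

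Then $F=\{0,e_1,e_2\}$, and $\bar x$ is the vertex of $C$ that maximizes $x_1+x_2$.

PROPOSITION 4.3. *For $d=1$ and for $d=2$, we have $\bar x\notin N^d(C)$, and the cut (11) obtained with $K'$ holds at $e_1$ and $e_2$ but fails at their midpoint. In particular, it does not define a convex subset of $C$.*

*Proof.* Let $V\in P^d$ and $x=V^1$. The only point of $C$ with $j$th coordinate $1$ is $e_j$, so (3) gives $V^2=\operatorname{diag}(x)$. Then $\mathbf 1^T(V^2-xx^T)\mathbf 1\ge0$ gives $x_1+x_2\le1$, and so $\bar x\notin N^d(C)$. If $d=2$, the inclusions $v^2_j\in x_jM(C)$ show that the slices of $V^3$ are diagonal, so $V^3_{112}=V^3_{122}=0$.

Write $R_0=\begin{pmatrix}r&1\\1&r\end{pmatrix}$, where $r=\frac12$. Every $\Upsilon\in K'$ satisfies $\mathbf 1^T(R_0\circ\Upsilon^2)\mathbf 1\ge0$. It also satisfies $\Upsilon^3_{112},\Upsilon^3_{122}\ge0$, as these are diagonal entries of $\Upsilon_{e_2}$ and $\Upsilon_{e_1}$. (Here and below, omit the third-order terms when $d=1$.) Thus every feasible residual $G=V-\Upsilon-X(\bar x)$ satisfies

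$$\mathbf 1\bullet G^1\le-\tfrac13,\qquad \mathbf 1^T(R_0\circ G^2)\mathbf 1\le-\tfrac{8-r}{9},\qquad G^3_{112},\,G^3_{122}\le-\tfrac8{27}.$$

The unique element of least norm satisfying these inequalities is given by

$$G^1=-\tfrac16\mathbf 1,\quad R_0\circ G^2=-\tfrac{8-r}{36}\mathbf 1\mathbf 1^T,\quad G^3_{112}=G^3_{122}=-\tfrac8{27},\quad G^3_{111}=G^3_{222}=0.$$

It is attained by $V=\frac12(X(e_1)+X(e_2))\in P^d$ together with the element of $K'$ defined by

$$R_0\circ\Upsilon^2=\tfrac{8+r}{36}\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad \Upsilon^3_{111}=\Upsilon^3_{222}=\tfrac{11}{54},\qquad \Upsilon^3_{112}=\Upsilon^3_{122}=0.$$

Hence it is the residual of every optimal solution. Since $\langle G,\Upsilon\rangle=0$, formula (9) becomes

$$f(x)=\tfrac16(1-x_1-x_2)+\tfrac{8-r}{36}\bigl(r-rx_1^2-2x_1x_2-rx_2^2\bigr)-\kappa\,x_1x_2(x_1+x_2),$$

with $\kappa=0$ for $d=1$ and $\kappa=\frac29$ for $d=2$. On the line $x_1+x_2=1$ this is

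$$f(x)=-\Bigl(\tfrac{(8-r)(1-r)}{18}+\kappa\Bigr)x_1x_2.$$

For $r=\frac12$ it vanishes at $e_1$ and $e_2$ and is negative between them. □

The computation is also valid for $r=1$, which is the weighting in (5). The failure then disappears for $d=1$, as Theorem 3.1 requires, but it persists for $d=2$. So it is not merely a missing factor of two in the quadratic weights.

## 5. Convex cuts using nonsmooth objectives

The proof extends to every norm through the following standard optimality condition [7, Theorem 27.4]. If a finite convex function on a finite-dimensional space attains its minimum over a convex set $D$ at $W^*$, then it has a subgradient $\ell$ at $W^*$, viewed as a linear functional, such that

$$\ell(W-W^*)\ge0\qquad\text{for all }W\in D.\tag{12}$$

THEOREM 5.1. *Let $\|\cdot\|$ be any norm on $\mathcal S$, let $\bar x\notin N^d(C)$, and let $W^*$ minimize $h(W)=\|W-X(\bar x)\|$ over $D=P^d-K$. For every subgradient $\ell$ of $h$ at $W^*$ satisfying (12), the polynomial $f(x)=\ell(X(x)-W^*)$ is concave on $\mathbb R^n_+$, nonnegative on $\operatorname{conv}F$, and negative at $\bar x$.*

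*Proof.* Make the two substitutions from the proof of Theorem 4.1 in (12). For the last assertion, the subgradient inequality gives $f(\bar x)\le h(X(\bar x))-h(W^*)=-h(W^*)<0$. □

For $d=1$ the Hessian is constant, so $f$ is concave on $\mathbb R^n$. This gives the cut of [11, Theorem 5.2]. Negative semidefiniteness of its quadratic part is a hypothesis there and a conclusion here.

## 6. Conclusions

The convexity of a cut generated by projection follows from the same inequality as its validity, provided that the second derivatives of the monomial map are admissible slacks. This condition holds in the quadratic construction of Stubbs and Mehrotra, and their theorem follows without spectral arguments. Their polynomial construction can produce a nonconvex cut. Replacing its cone of slacks gives convexity on the nonnegative orthant at every level, for every choice of inner product. We make no claim about the computational value of these cuts.

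## References

1. Ahmadi, A.A. and Parrilo, P.A. (2012), A convex polynomial that is not sos-convex. *Mathematical Programming*, 135: 275–292.
2. Balas, E., Ceria, S. and Cornuéjols, G. (1993), A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Mathematical Programming*, 58: 295–324.
3. Fujie, T. and Kojima, M. (1997), Semidefinite programming relaxation for nonconvex quadratic programs. *Journal of Global Optimization*, 10: 367–380.
4. Kojima, M. and Tunçel, L. (2000), Cones of matrices and successive convex relaxations of nonconvex sets. *SIAM Journal on Optimization*, 10: 750–778.
5. Lovász, L. and Schrijver, A. (1991), Cones of matrices and set-functions and 0–1 optimization. *SIAM Journal on Optimization*, 1: 166–190.
6. Moreau, J.-J. (1962), Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. *Comptes Rendus de l'Académie des Sciences, Paris*, 255: 238–240.
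7. Rockafellar, R.T. (1970), *Convex Analysis*. Princeton University Press, Princeton, NJ.
8. Saxena, A., Bonami, P. and Lee, J. (2011), Convex relaxations of non-convex mixed integer quadratically constrained programs: projected formulations. *Mathematical Programming*, 130: 359–413.
9. Sherali, H.D. and Adams, W.P. (1990), A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3: 411–430.
10. Stubbs, R.A. and Mehrotra, S. (1999), A branch-and-cut method for 0–1 mixed convex programming. *Mathematical Programming*, 86: 515–532.
11. Stubbs, R.A. and Mehrotra, S. (2002), Generating convex polynomial inequalities for mixed 0–1 programs. *Journal of Global Optimization*, 24: 311–332.
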